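# Normal Tails for the Signal-to-Noise Ratio of Two Arbitrary Multinomial Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the two-sample statistic $T$ of Plunkett and Park estimates the signal-to-noise ratio (SNR) that defines their neighborhood test. Their theory requires a bounded SNR, although the test is intended for data in which the SNR is large. For equal sample sizes, we show that $(\sqrt2\,T_+)^{1/2}$ exceeds $(\sqrt2\,\mathrm{SNR})^{1/2}$ by $x$ with probability at most an absolute constant times the standard normal tail at $x$. This holds for every sample size, every number of categories and every pair of probability vectors. The bound is best possible up to the constant, and it has a counterpart for the lower tail. As an application we obtain a neighborhood test whose worst-case size is exact, and whose worst-case power is optimal, as the tolerance grows. For unequal sample sizes we identify the exact tail exponent and show that it is strictly worse.

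## 1 Introduction

This paper concerns inference on the size of the difference between two multinomial distributions. Let $\mathbf N_c=(N_{c1},\dots,N_{ck})$, $c=1,2$, be independent multinomial vectors with sample sizes $n_c$ and probability vectors $\mathbf P_c=(p_{c1},\dots,p_{ck})$. Plunkett and Park (2017) measured the difference by

$$
\mathrm{SNR}=\frac{\|\mathbf P_1-\mathbf P_2\|^2}{\sigma_k},\qquad \sigma_k^2=2\sum_{i=1}^k\Big(\frac{p_{1i}}{n_1}+\frac{p_{2i}}{n_2}\Big)^2 ,
$$

where $\|\cdot\|$ is the Euclidean norm. Following Munk et al. (2008), they considered the neighborhood hypotheses

$$
H_{0,\delta}:\ \mathrm{SNR}\le\delta\qquad\text{vs.}\qquad H_1:\ \mathrm{SNR}>\delta. \tag{1}
$$

They constructed a statistic $T$, proved that $T-\mathrm{SNR}$ is asymptotically standard normal under four conditions, and proposed the $p$-value $\bar\Phi(T-\delta)$. Here $\bar\Phi=1-\Phi$ is the standard normal tail.

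One of the four conditions says that the SNR is bounded. However, (1) is meant for data in which the test of $\mathbf P_1=\mathbf P_2$ gives a $p$-value near zero, so the values of $\delta$ that matter are large. Another condition says that no cell carries a fixed share of $\|\mathbf P_c\|^2$, which excludes Zipf's law $p_{ci}\propto1/i$. We therefore ask what $T$ tells us about the SNR when all four conditions are dropped.

The answer is simplest on the square root scale. Put

$$
\hat g=(\sqrt2\,T_+)^{1/2},\qquad g=(\sqrt2\,\mathrm{SNR})^{1/2},
$$

where $T_+=\max(T,0)$. When $n_1=n_2$, we prove that

$$
P(\hat g\ge g+x)\le C\,\bar\Phi(x)\qquad\text{for all }x\ge0,
$$

with an absolute constant $C$ and no assumption on the sample size, $k$, $\mathbf P_1$ or $\mathbf P_2$. The constant stands outside $\bar\Phi$, so nothing is lost in the exponent. This is so even though the bound covers tables so sparse that $T$ is far from normal.

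Section 2 reviews earlier work. Section 3 states the tail bound, and Section 4 proves it. Section 5 applies it to the neighborhood test, Section 6 treats unequal sample sizes, and Section 7 concludes. The lemmas are proved in the Appendix.

## 2 Existing Methods for Measuring the Difference of Two Multinomial Distributions

For the exact null hypothesis $\mathbf P_1=\mathbf P_2$, permutation gives a valid test in finite samples. Kim et al. (2022) showed that such a test attains the minimax rate in Euclidean distance, and Cai et al. (2023) extended the normal approximation to many groups. Permutation is not available for (1) with $\delta>0$, because the observations are no longer exchangeable.

The closest results concern the unnormalized distance $\|\mathbf P_1-\mathbf P_2\|$. Chan et al. (2014) used the numerator of $T$, under Poisson sampling, to distinguish distance at most $\epsilon$ from distance at least $2\epsilon$. Their test needs $O(\max_c\|\mathbf P_c\|/\epsilon^2)$ observations for a constant error probability, and their variance formula already suggests that $\hat g-g$ should be bounded in probability. Blanchard and Fermanian (2021) obtained exponential inequalities and neighborhood tests for Gaussian and bounded vectors with unknown covariance. Kania et al. (2025) determined separation rates for neighborhood tests in several other models. These works give rates up to multiplicative factors. They do not identify the tail exponent or the worst-case critical value.

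Sharper results are known in other settings. Pinelis (1994) bounded the tails of self-normalized sums of symmetric variables by a constant times the normal tail. Ge et al. (2025) studied moderate deviations of self-normalized degenerate U-statistics. When $\mathbf P_1\ne\mathbf P_2$, our problem has neither symmetry nor degeneracy, and the error in the denominator of $T$ can be as important as the error in its numerator. We know of no earlier bound for $T$ with the sharp exponent that is uniform over $\mathbf P_1\neq\mathbf P_2$.

The square root is the classical variance-stabilizing transformation of a noncentral chi-square variable. Our proof conditions on the rare event and applies the chain rule for relative entropy, an idea due to Csiszár (1984) and Marton (1986). Splitting the conditioned sample into a drift and a martingale is familiar from work on nonlinear large deviations, for example Eldan (2018). The new ingredients are a sharp Pinsker-type inequality for $g$ with a description of near equality (Lemma 1), and an estimate of the martingale error that does not involve $k$ (Lemma 2).

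## 3 New Tail Bound for the Estimated Signal-to-Noise Ratio

Let $N$ be the $2\times k$ table of counts, and let $\lambda=EN$. Label the samples so that $r=n_1/n_2\le1$. For a table $y$ with rows $y_{1\cdot}$ and $y_{2\cdot}$, define

$$
s(y)=y_{1\cdot}-r\,y_{2\cdot},\qquad m(y)=y_{1\cdot}+r^2y_{2\cdot},\qquad R(y)=\|m(y)\|,\qquad g(y)=\frac{\|s(y)\|}{\sqrt{R(y)}}.
$$

Without an argument, $s,m,R,g$ denote the values at $\lambda$. Similarly $s',m',R',g'$ denote the values at a second table $\lambda'$. This agrees with the definition of $g$ in Section 1.

Write $N=\sum_a e_a$, where the table $e_a$ has a single entry 1 marking the sample and the cell of observation $a$. Put

$$
U=\sum_{a\ne b}\langle s(e_a),s(e_b)\rangle,\qquad V=\sum_{a\ne b}\langle m(e_a),m(e_b)\rangle. \tag{2}
$$

The numerator of the statistic of Plunkett and Park is $U/n_1^2$, and their estimator of $\sigma_k^2$ is $2V/n_1^4$. Hence

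$$
T=\frac U{\sqrt{2V}},\qquad \hat g=\frac{\sqrt{U_+}}{V^{1/4}},
$$

and we set both to zero if $V=0$. For $r=1$, (2) reads

$$
U=\sum_i\{(N_{1i}-N_{2i})^2-N_{1i}-N_{2i}\},\qquad V=\sum_i\{(N_{1i}+N_{2i})^2-N_{1i}-N_{2i}\}.
$$

Termwise comparison gives, for nonnegative $y$,

$$
|U|\le V/r^2,\qquad \hat g^2\le\sqrt V/r^2,\qquad g(y)^2\le R(y)/r^2. \tag{3}
$$

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for all $n_1=n_2=n$, all $k$ and all $\mathbf P_1,\mathbf P_2$:*

1. $P(\hat g\ge g+x)\le C\,\bar\Phi(x)$ *for all* $x\ge0$;
2. $P(\hat g\le g-x)\le C\,\bar\Phi(x)$ *for* $0\le x\le g/2$;
3. $P(\hat g\le g-x-C)\le\bar\Phi(x)$ *for all* $x\ge0$.

*Proof.* See Section 4.

**Remark 1.** Theorem 2 below shows that part 1 is best possible up to the value of $C$, for every $g$ and $x$. Some restriction on $x$ is needed in part 2. Indeed, in example (13) below, $P(\hat g=0)$ tends to $P(|Z+g|\le1)$ with $Z\sim N(0,1)$, and this is not $O(\bar\Phi(g))$.

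For $n_1=n_2=n$ we have $g=\sqrt n\,d$, where

$$
d=\frac{\|\mathbf P_1-\mathbf P_2\|}{\|\mathbf P_1+\mathbf P_2\|^{1/2}}
$$

is an effect size that does not depend on $n$. Since $\bar\Phi(x+t)\le e^{-t^2/2}\bar\Phi(x)$ for $x,t\ge0$, parts 1 and 3 give the following. We write $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

**Corollary 1.** *There is an absolute constant $C$ such that the interval with endpoints $\{\hat g\pm(z_{1-\alpha/2}+C)\}/\sqrt n$ covers $d$ with probability at least $1-\alpha$, for all $n$, $k$, $\mathbf P_1$, $\mathbf P_2$ and $\alpha\in(0,1)$.*

## 4 Normal Tails of the Square Root Statistic

The difficulty in proving Theorem 1 is that a sparse table $N$ is far from $\lambda$ in relative entropy, even for typical outcomes. We therefore replace $N$ by a table $\lambda'$ such that $g'$ is close to $\hat g$, and such that the entropy of $\lambda'$ is controlled by the probability of the event under study.

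Define $\iota(y\,\|\,\mu)=y\log(y/\mu)-y+\mu$, and let $I(\lambda'\|\lambda)$ be the sum of $\iota$ over the entries of two nonnegative tables. We use the standard inequalities

$$
\max\Big\{(\sqrt y-\sqrt\mu)^2,\ \frac{3(y-\mu)^2}{2(2\mu+y)}\Big\}\le\iota(y\,\|\,\mu)\le\frac{(y-\mu)^2}{\mu}. \tag{4}
$$

The second lower bound is the one in Kemperman's (1969) proof of Pinsker's inequality.

Label the cells so that $m_1=\max_i m_i$. A superscript $\circ$ means that cell 1 has been removed. In particular, $I=I(\lambda'\|\lambda)$ splits as $I_1+I^\circ$, where $I_1$ is the contribution of the first column.

**Lemma 1.** *Let $r=1$, and let $\lambda,\lambda'$ be nonzero nonnegative tables with $0<I<\infty$. Put $\Delta=|g'-g|$ and $G=\max(g,g')$. Then*

$$
\Delta^2\le2I .
$$

*Moreover, there are absolute constants $\varepsilon_0>0$ and $C_1\ge1$ such that, if $\Delta^2=2I(1-\varepsilon)$ with $\varepsilon\le\varepsilon_0$, then*

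- (a) $G^2\le C_1\varepsilon R$ *and* $|R'-R|\le C_1\varepsilon R$;
- (b) $\|m^\circ\|^2+\|m'^\circ\|^2\le C_1\varepsilon R^2$ *and* $\|s'^\circ\|^2\le C_1\varepsilon G^2R$;
- (c) $I^\circ\le C_1\varepsilon I$ *and* $(m_1'-m_1)^2\le C_1\varepsilon IR$.

*Proof.* See Appendix A.

In the next lemma, $r\in(0,1]$ is only the weight in the definitions of $s$ and $m$. It need not be the ratio of the sample sizes.

**Lemma 2.** *Consider two independent multinomial samples of any sizes, with table of expected counts $\mu$. Let $\mathcal A$ be an event of probability $e^{-\ell}>0$, and let $0<\eta\le1$. Then there are an outcome in $\mathcal A$ and a nonnegative table $\mu'$, with the same row sums as $\mu$, such that $I(\mu'\|\mu)\le(1+\eta)\ell$ and, at this outcome,*

$$
\big|U-\|s(\mu')\|^2\big|\le\frac C\eta\Big(\sqrt\varrho\,\|s(\mu')\|+\varrho\sqrt{\ell+1}\Big),\qquad \big|V-\|m(\mu')\|^2\big|\le\frac C\eta\,\varrho^{3/2}.
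$$

*Here $\varrho=\|\mu'\|+\ell+1$, and $C$ is an absolute constant.*

*Proof.* See Appendix B.

**Proof of Theorem 1.** Fix $\eta\in(0,0.1]$, small in terms of $\varepsilon_0$ and $C_1$ only. From now on $C$ denotes absolute constants, which may depend on $\eta$. It suffices to treat $x\ge x_0$, where $x_0$ is a large absolute constant chosen after $\eta$. Let $\mathcal A$ be either the upper event $\{\hat g\ge g+x\}$ or the lower event $\{\hat g\le g-x\}$.

*Step 1: conditioning on the largest cell.* For a value $\zeta=(\zeta_1,\zeta_2)$ of $(N_{11},N_{21})$, put

$$
\ell=-\log P(\mathcal A\mid\zeta),\qquad K=\sum_{c=1}^2\big\{\iota(\zeta_c\|\lambda_{c1})+\iota(n-\zeta_c\,\|\,n-\lambda_{c1})\big\}.
$$

Then $P(\mathcal A)=\sum_\zeta P(\zeta)e^{-\ell}$, where the sum runs over $\zeta$ with $P(\zeta)>0$.

By Chernoff's bound, each of the two independent terms of $K$ exceeds $y$ with probability at most $2e^{-y}$. Thus $Ee^{tK}\le4/(1-t)^2$ for $0\le t<1$. If $K+\ell\ge y$, then $e^{-\ell}\le e^{-t\ell}\le e^{tK-ty}$. Taking $t=1-1/y$ gives

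$$
\sum_{\zeta:\,K+\ell\ge y}P(\zeta)e^{-\ell}\le4e\,y^2e^{-y},\qquad y\ge1. \tag{5}
$$

Call $\zeta$ *cheap* if $2(K+\ell)\le(1+\eta)x^2$. By (5), the other values contribute at most $C\bar\Phi(x)$ to $P(\mathcal A)$.

*Step 2: the table $\lambda'$.* Fix a cheap $\zeta$. Given $\zeta$, the remaining columns come from two independent multinomial samples. Let $\mu$ be their conditional mean, and apply Lemma 2 to them. Let $\lambda'$ have first column $\zeta$ and remaining columns $\mu'$, and put $\ell'=I(\mu'\|\mu)\le(1+\eta)\ell$. Each row of $\mu$ is a multiple of the corresponding row of $\lambda^\circ$, so

$$
I^\circ=\ell'+\sum_c\iota(n-\zeta_c\,\|\,n-\lambda_{c1}),\qquad I=K+\ell'\le\frac{(1+\eta)^2x^2}2. \tag{6}
$$

Cell 1 contributes $s_1'^2-m_1'$ to $U$ and $m_1'^2-m_1'$ to $V$. At the outcome supplied by Lemma 2 we therefore have

$$
\big|U-\|s'\|^2\big|\le R'+C\big(\sqrt\varrho\,\|s'^\circ\|+\varrho\sqrt{\ell+1}\big),\qquad |V-R'^2|\le R'+C\varrho^{3/2}, \tag{7}
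$$

where $\varrho\le\|m'^\circ\|+\ell+1$ and $\ell+1\le x^2$.

We claim that $R'\ge x^2/25$. For the upper event, (3) gives $V\ge\hat g^4\ge x^4$, and the claim follows from (7) because $x$ is large. For the lower event, $x\le g\le\sqrt R$. Since $\sqrt R=\|\sqrt m\|_4$, (4) and (6) give

$$
|\sqrt{R'}-\sqrt R|\le\|\sqrt{m'}-\sqrt m\|\le\|\sqrt{\lambda'}-\sqrt\lambda\|\le\sqrt I\le0.8x,
$$

and the claim follows again.

Put $\tau=\varrho/R'\le C$ and $\tilde g=\sqrt{U_+/R'}$. By (7),

$$
|V/R'^2-1|\le C(x^{-1}+\tau)/\sqrt{R'}\le1/2.
$$

Also $\hat g=\tilde g\,(V/R'^2)^{-1/4}$ and $\tilde g^2\le V/R'\le2R'$. Consequently

$$
|\hat g-\tilde g|\le C(x^{-1}+\tau),\qquad |\tilde g^2-g'^2|\le C\Big(1+\frac{\|s'^\circ\|}{\sqrt{R'}}+\tau\sqrt\ell\Big). \tag{8}
$$

For nonnegative numbers, $|u^2-v^2|\le av+b$ implies $|u-v|\le a+\sqrt b$. Since $\|s'^\circ\|/\sqrt{R'}\le g'$, we get

$$
|\hat g-g'|\le C\big\{1+(\tau\sqrt\ell)^{1/2}\big\}\le C\sqrt x. \tag{9}
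$$

*Step 3: a lower bound for $K+\ell$.* By (9), $\Delta\ge x-C\sqrt x$. Together with (6) and Lemma 1, this gives $x^2/3\le I\le x^2$ and $\Delta^2=2I(1-\varepsilon)$ with $\varepsilon\le3\eta$. Hence (a)–(c) apply. Define

$$
Y=1+\ell+\varepsilon x^2,\qquad B=2(K+\ell)-x^2.
$$

By (a) and (b),

$$
\tau\le C\sqrt\varepsilon+25(\ell+1)/x^2\le C\sqrt Y/x. \tag{10}
$$

By (6) and (c), $\varepsilon I\ge\ell'/C_1$. Provided that $\eta\le1/(4C_1)$, it follows that

$$
\begin{aligned}
2(K+\ell)&=\Delta^2+2\varepsilon I+2\ell-2\ell'\\
&\ge\Delta^2+\varepsilon I+\{2-(2-C_1^{-1})(1+\eta)\}\ell\ \ge\ \Delta^2+\frac{Y-1}{3C_1}.
\end{aligned} \tag{11}
$$

We combine this with $\Delta^2\ge x^2-2x|\hat g-g'|$.

First, (9) and (10) give $|\hat g-g'|\le C(1+\sqrt{Y/x})$. Hence

$$
B\ge Y/(3C_1)-C\sqrt{xY}-Cx\ge-Cx.
$$

The bound $B\ge-Cx$ is trivial for values that are not cheap. So (5) yields $P(\mathcal A)\le Cx^4e^{-x^2/2+Cx}$. For a large absolute constant $C'$, this is at most $\bar\Phi(x-C')$ for all $x\ge C'$, which proves part 3.

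In the situations of parts 1 and 2 we have $G\le3g'$. For the upper event this holds because $g'>g$ by (9). For the lower event with $x\le g/2$, it holds because $g'\ge g-\sqrt{2I}\ge0.45g$. In particular $g'\ge\Delta/3\ge x/4$. Dividing the second inequality in (8) by $g'$, and using (a), (b) and (10), we obtain

$$
|\hat g-g'|\le C(x^{-1}+\sqrt\varepsilon+\tau)\le C\sqrt Y/x.
$$

Now (11) gives $B\ge Y/(3C_1)-C\sqrt Y$. Thus every cheap $\zeta$ satisfies

$$
B\ge Y/(6C_1)-C. \tag{12}
$$

*Step 4: summation over the cheap values.* Since $\varepsilon\le3\eta$ is small, (a) and (b) show that $m_1/R$ and $m_1'/R$ are close to 1, while $s_1/R$ and $s_1'/R$ are close to 0. Hence $\zeta_c$ and $\lambda_{c1}$ lie in $[R/3,2R/3]$. Also $R\ge x^2/50$.

Let $D=\sum_c(\zeta_c-\lambda_{c1})^2$. By (4) and (6),

$$
\frac D{2R}\le I_1\le\frac{3D}R,\qquad I^\circ\ge\frac D{2n}.
$$

By (c), $I^\circ\le2C_1\varepsilon I_1$ and $K\ge I_1\ge x^2/4$. It follows that $R\le12C_1\varepsilon n\le n/2$. Stirling's formula now gives

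$$
P(\zeta)\le e^{-K}\prod_c\Big\{\frac n{\zeta_c(n-\zeta_c)}\Big\}^{1/2}\le\frac CR\,e^{-K}.
$$

For an integer $j\ge1$, we count the cheap $\zeta$ with $B\le j$. By (12) they have $Y\le Cj$. Using $2K=x^2+B-2\ell$ and (c), we get

$$
|2K-x^2|\le Cj,\qquad |\zeta_1+\zeta_2-m_1|\le C\sqrt{jR}.
$$

They therefore lie on at most $C\sqrt{jR}$ lines of the form $\zeta_1+\zeta_2=m_1'$.

On such a line let $\zeta^0$ be the orthogonal projection of $(\lambda_{11},\lambda_{21})$. By (4) and (c),

$$
K(\zeta^0)\le3(m_1'-m_1)^2/R\le3C_1\varepsilon I\le x^2/8.
$$

Every cheap point of the line has $K\ge x^2/4$ and lies within distance $\sqrt D\le x\sqrt{2R}$ of $\zeta^0$. The function $K$ is convex. Hence its values at two distinct cheap points on the same side of $\zeta^0$ differ by at least $x/(8\sqrt{2R})$. The line thus contains at most $C(1+j\sqrt R/x)\le Cj\sqrt R/x$ of the points being counted, and their total number is at most $Cj^{3/2}R/x$.

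Since $B\ge-C$, we conclude that

$$
\sum_{\zeta\text{ cheap}}P(\zeta)e^{-\ell}\le\frac CR\,e^{-x^2/2}\sum_{\zeta\text{ cheap}}e^{-B/2}\le\frac Cx\,e^{-x^2/2}\sum_{j\ge1}j^{3/2}e^{-j/2}\le C\bar\Phi(x).
$$

This proves parts 1 and 2. $\square$

## 5 Neighborhood Test

Let $n_1=n_2=n$ and $\gamma=(\sqrt2\,\delta)^{1/2}$, so that $H_{0,\delta}$ reads $g\le\gamma$. Theorem 1 suggests the $p$-value

$$
p^*_\delta=\bar\Phi(\hat g-\gamma)=\bar\Phi\Big(2^{1/4}\big(\sqrt{T_+}-\sqrt\delta\big)\Big).
$$

At nominal level $\bar\Phi(x)$, the corresponding test rejects when $\hat g\ge\gamma+x$. Its worst-case size is

$$
S(\gamma,x)=\sup_{g\le\gamma}P(\hat g\ge\gamma+x).
$$

All suprema and infima in this section range over $n$, $k$, $\mathbf P_1$ and $\mathbf P_2$. The next lemma removes the constant in Theorem 1 when $g$ is large and $x$ is fixed.

**Lemma 3.** *Every sequence of models with $n_1=n_2$ and $g\to\infty$ has a subsequence along which $\hat g-g\overset d\to N(0,v)$ for some $v\in[0,1]$.*

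*Proof.* See Appendix C.

**Theorem 2.** *Let $h>x>0$.*

1. *For all $\gamma\ge0$, we have $C^{-1}\bar\Phi(x)\le S(\gamma,x)\le C\bar\Phi(x)$ with an absolute constant $C$.*
2. *As $\gamma\to\infty$ with $x$ and $h$ fixed,*
$$
S(\gamma,x)\to\bar\Phi(x),\qquad \inf_{g\ge\gamma+h}P(\hat g\ge\gamma+x)\to\Phi(h-x).
$$
3. *For every $\gamma\ge0$, any family of tests of $H_{0,\delta}$ with level $\bar\Phi(x)$, one for each $n$ and $k$, has infimum power at most $\Phi(h-x)$ over $g\ge\gamma+h$.*

*Proof.* We first construct least favorable models. Given $\theta\ge0$, take $k=n^3+1$ and

$$
\lambda_{11}=\tfrac12(\sqrt n+\theta_nn^{1/4}),\qquad \lambda_{21}=\tfrac12(\sqrt n-\theta_nn^{1/4}),
$$

and spread the rest of each row evenly over the other cells. Then $R\sim\sqrt n$ does not depend on $\theta_n$, and $\|s\|=\theta_nn^{1/4}(1+n^{-3})^{1/2}$. We can therefore choose $\theta_n\to\theta$ so that $g=\theta$ exactly.

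With probability tending to one, no cell other than the first contains two observations. Moreover $(N_{11}+N_{21})/\sqrt n\overset p\to1$ and $Z_n=(N_{11}-N_{21})/n^{1/4}\overset d\to N(\theta,1)$. Hence

$$
\sqrt2\,T\overset d\to(Z+\theta)^2-1,\qquad Z\sim N(0,1). \tag{13}
$$

With $\theta=\gamma$, this gives

$$
S(\gamma,x)\ge\bar\Phi\Big(\sqrt{(\gamma+x)^2+1}-\gamma\Big)\ge\bar\Phi\big(\sqrt{x^2+1}\big)\ge C^{-1}\bar\Phi(x). \tag{14}
$$

The upper bound in part 1 follows from Theorem 1.

For part 2, the first inequality in (14) gives $\liminf S(\gamma,x)\ge\bar\Phi(x)$. For the reverse inequality, use Theorem 1 on models with $g\le\gamma/2$ and Lemma 3 on the others. If $g\ge\gamma+h$, acceptance implies $\hat g-g<-(h-x)$. So Lemma 3 shows that the infimum power is at least $\Phi(h-x)-o(1)$. Example (13) with $\theta=\gamma+h$ attains this limit.

For part 3, the likelihood ratio of the model $\theta=\gamma+h$ to the model $\theta=\gamma$ depends only on $(N_{11},N_{21})$. A Taylor expansion of the binomial probabilities shows that its logarithm is $h(Z_n-\gamma)-h^2/2+o_P(1)$ under either model. The power of the Neyman–Pearson test of level $\bar\Phi(x)$ therefore tends to $\Phi(h-x)$. $\square$

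**Corollary 2.** *Let $t_\alpha(\delta)$ be the infimum of all $t$ such that $\sup_{g\le\gamma}P(T\ge t)\le\alpha$. If $\alpha\le\alpha_0<1/2$ and $\gamma+z_{1-\alpha}\to\infty$ in any manner, then*

$$
\{\sqrt2\,t_\alpha(\delta)\}^{1/2}=\gamma+z_{1-\alpha}+o(1).
$$

*In particular, $t_\alpha(\delta)=\delta+(2^{3/4}z_{1-\alpha}+o(1))\sqrt\delta$ as $\delta\to\infty$ with $\alpha$ fixed.*

*Proof.* Pass to a subsequence along which $z=z_{1-\alpha}$ has a limit in $(0,\infty]$. If the limit is infinite, use part 1 of Theorem 2 and the fact that $\bar\Phi(z+t)/\bar\Phi(z)$ tends to $0$ for $t>0$ and to $\infty$ for $t<0$. Otherwise $\gamma\to\infty$, and part 2 applies because $S(\gamma,\cdot)$ is monotone. $\square$

**Remark 2.** The $p$-value $\bar\Phi(T-\delta)$ leads to rejection when $\hat g^2>\gamma^2+\sqrt2\,z_{1-\alpha}$. By (13), the worst-case size of this rule is at least $1/2-o(1)$ as $\delta\to\infty$.

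This failure does not require a dominant cell. Take $k$ even, let $p_{1i},p_{2i}=\{1\pm(-1)^i/2\}/k$, and set $\delta=\mathrm{SNR}$. For fixed $k$ and $n\to\infty$, the delta method gives a nondegenerate centered normal limit for $\hat g-g$, so the rejection probability tends to $1/2$. The same holds if $k\to\infty$ slowly enough. There is no conflict with the theorem of Plunkett and Park, which assumes a bounded SNR.

## 6 Unequal Sample Sizes

The standard normal tail in Theorem 1 is special to $r=1$. For general $r$, define

$$
\kappa_r=\sup\frac{|g(\lambda')-g(\lambda)|}{\sqrt{2I(\lambda'\|\lambda)}},
$$

where the supremum is over all $k$ and all pairs of distinct tables with positive entries. By continuity, $|g'-g|\le\kappa_r\sqrt{2I}$ also holds for nonzero nonnegative tables.

**Theorem 3.** *Fix a rational $r\in(0,1]$. With the supremum taken over all models having $n_1/n_2=r$,*

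$$
\lim_{x\to\infty}\frac1{x^2}\log\sup P(|\hat g-g|\ge x)=-\frac1{2\kappa_r^2}.
$$

*We have $\kappa_1=1$, and $\max\{1,\,1/(6r)\}<\kappa_r\le3/r$ for $r<1$.*

*Proof.* We begin with the bounds on $\kappa_r$. Put $(\epsilon_1,\epsilon_2)=(1,-r)$. Where $s\ne0$,

$$
\partial_{ci}g=\frac{\epsilon_cs_i}{\|s\|\sqrt R}-\frac{g\,\epsilon_c^2m_i}{2R^2}. \tag{15}
$$

Let $F(\lambda)=\sum_{c,i}\lambda_{ci}(\partial_{ci}g)^2$. Taking $\lambda'_{ci}=\lambda_{ci}(1+t\,\partial_{ci}g)$ and letting $t\to0$ shows that

$$
F(\lambda)\le\kappa_r^2. \tag{16}
$$

For $k=1$, write $a_j=\lambda_{11}+(-r)^j\lambda_{21}$. Then

$$
F=1-\frac{a_1a_3}{a_2^2}+\frac{a_1^2a_4}{4a_2^3}.
$$

Letting $a_1\to0$ gives $\kappa_r\ge1$, so $\kappa_1=1$ by Lemma 1. If $r<1$, then $a_3>0$ at $a_1=0$, so $F>1$ for small negative $a_1$. At $(\lambda_{11},\lambda_{21})=(1,r^{-2})$ we have

$$
\sqrt F\ge|\partial_{11}g|=\frac{3+1/r}{4\sqrt2}>\frac1{6r}.
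$$

For any $k$, the triangle inequality in (15) and then (3) give $\sqrt F\le1+g/(2\sqrt R)\le3/(2r)$. Integrate $g$ along the path on which the square roots of the entries move linearly. This gives $|g'-g|\le(3/r)\|\sqrt{\lambda'}-\sqrt\lambda\|\le(3/r)\sqrt I$.

We next bound the probability from above. Consider a sequence of models with $x\to\infty$ and $P(|\hat g-g|\ge x)=e^{-\ell}$. We may assume $\ell\le x^2$. Apply Lemma 2 to the whole table, with $\eta$ fixed, and call the resulting table $\lambda'$. Then $\varrho=O(R'+x^2)$. After passing to a subsequence, one of two cases holds.

- If $R'=o(x^2)$, then $V=o(x^4)$. By (3), both $\hat g$ and $g'$ are $o(x)$.
- If $x^2=O(R')$, then $V/R'^2=1+O(R'^{-1/2})$ and $U/R'=g'^2+O(g'+x)$. As in (9), this gives $|\hat g-g'|=O(\sqrt x)$.

In both cases $x-o(x)\le|g'-g|\le\kappa_r\sqrt{2(1+\eta)\ell}$. Letting $\eta\to0$ gives the upper bound.

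For the lower bound, fix positive tables $\lambda,\lambda'$ with $g(\lambda)\ne g(\lambda')$, and fix $t>0$. Give $k$ cells the expected counts $t\lambda$, spread the remaining mass evenly over $n_2^3$ further cells, and let $n_2\to\infty$. In the limit the $2k$ counts are independent Poisson variables, and the further cells contribute nothing to $\hat g$ or $g$. As $t\to\infty$, the counts equal $\lfloor t\lambda'\rfloor$ with probability $\exp\{-tI(\lambda'\|\lambda)+o(t)\}$. On this event $|\hat g-g|=\sqrt t\,\{|g(\lambda')-g(\lambda)|+o(1)\}$. Taking the supremum over $\lambda,\lambda'$ completes the proof. $\square$

## 7 Concluding Remarks

For equal sample sizes, the statistic of Plunkett and Park estimates their signal-to-noise ratio with standard normal accuracy on the square root scale, however sparse or uneven the two distributions are. The $p$-value $p^*_\delta$ is valid up to an absolute factor at every level, tolerance and sample size. As the tolerance grows, its worst-case size becomes exact and its worst-case power cannot be improved.

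We have not computed the constant in Theorem 1, and our proof would give a large value. We also do not know a closed form for $\kappa_r$ when $r<1$. Finally, the optimality in Theorem 2 is a worst-case property. When $\delta$ is bounded and the conditions of Plunkett and Park are known to hold, their calibration is asymptotically exact and ours is conservative at the usual levels.

## Appendix

### A Proof of Lemma 1

Assume $\Delta>0$. In each column of each table, put the larger entry on top. This preserves $m$ and the absolute values of the entries of $s$. By the rearrangement inequality, it does not increase the entropy of any column. We keep the symbols $I,I_1,I^\circ$ for the original values.

Call the sorted tables $\lambda^+$ and $\lambda^-$, where $g(\lambda^+)=G$. The combination $(2\lambda+\lambda')/3$ of the sorted tables is

$$
\bar\lambda=(1-t)\lambda^++t\lambda^-,\qquad t\in\{1/3,2/3\}.
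$$

Put $y=(\lambda^+-\lambda^-)/\sqrt{\bar\lambda}$ entrywise, with $0/0=0$. By (4), the sum of squares of $y$ in each column is at most twice the entropy of that column. In particular $\|y\|^2\le2I$.

All assertions are homogeneous, so we may assume $\|m^+\|=1$. Then $\|s^+\|=G\le1$. Write $\|m^-\|=z^2$ with $z>0$, so that $\|s^-\|=z(G-\Delta)$. The vectors

$$
w=s^+/G,\qquad v=m^+,\qquad u=m^-/z^2
$$

are nonnegative unit vectors. Define

$$
(\beta,\omega)=\Big(\frac G{1+z},\ z\Big)\ \text{ if }z\ge1,\qquad (\beta,\omega)=\Big(\frac G{8(1+z)},\ \frac{7+z}8\Big)\ \text{ if }z<1,
$$

and let $f$ be the table with rows $w-\beta u$ and $-w-\beta u$. Using $G\ge\Delta$, we have

$$
\begin{aligned}
\langle f,\lambda^+-\lambda^-\rangle&=\langle w,s^+-s^-\rangle+\beta\langle u,m^--m^+\rangle\\
&\ge G-z(G-\Delta)+\beta(z^2-1)\ \ge\ \omega\Delta.
\end{aligned} \tag{17}
$$

Let $W=\sum_{c,i}\bar\lambda_{ci}f_{ci}^2$ and $\bar R=1-t+tz^2$. Since $\bar s_i\ge(1-t)Gw_i$ and $\bar m_i\le\bar R$,

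$$
\begin{aligned}
W&=\sum_i\big\{\bar m_i(w_i^2+\beta^2u_i^2)-2\beta\bar s_iw_iu_i\big\}\\
&\le\sum_iw_i^2\big[(1-t)v_i+\{tz^2-2(1-t)\beta G\}u_i\big]+\beta^2\bar R\\
&\le(1+\beta^2)\bar R-\tfrac13\min(z^2,2\beta G).
\end{aligned} \tag{18}
$$

We claim that

$$
\omega^2-W\ge\frac{|z^2-1|}{48}+\frac{\beta^2}3. \tag{19}
$$

If $z\ge1$, then $\beta\le G/2\le1/2$, so $\min(z^2,2\beta G)\ge4\beta^2$. Hence

$$
\omega^2-W\ge(z^2-1)(1-t-t\beta^2)+\beta^2/3\ge(z^2-1)/6+\beta^2/3.
$$

If $z<1$, then $\beta\le G/8\le1/8$, $\omega^2\ge1-(1-z)/4$ and $\bar R\le1-(1-z)/3$. Hence

$$
\omega^2-W\ge\frac{1-z}{24}-\beta^2+\Big\{\frac{1-z}{24}+\frac13\min(z^2,2\beta G)\Big\}.
$$

Inside the braces, the first term is at least $4\beta^2/3$ when $z\le1/2$, and the second is at least $4\beta^2/3$ when $z\ge1/2$. This proves (19).

By (17) and the Cauchy–Schwarz inequality,

$$
\omega^2\Delta^2\le W\|y\|^2\le2IW\le2I\omega^2.
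$$

This is the first assertion.

Now let $\Delta^2=2I(1-\varepsilon)$ with $\varepsilon$ small. The last display gives $W\ge(1-\varepsilon)\omega^2$. By (19), $|z^2-1|+\beta^2\le C\varepsilon$, and so $G^2\le C\varepsilon$. This proves (a).

Since $W\ge1-C\varepsilon$, the middle line of (18) yields

$$
\sum_iw_i^2(2-u_i-v_i)\le C\varepsilon.
$$

Some cell therefore has $u_i,v_i\ge1-C\varepsilon$. It must be cell 1, because $m$ is proportional to $u$ or to $v$. Every other cell has $2-u_i-v_i\ge1$. Consequently

$$
\|u^\circ\|^2+\|v^\circ\|^2+\|w^\circ\|^2\le C\varepsilon. \tag{20}
$$

Let $\hat f$ be the unit table with entries $f_{ci}(\bar\lambda_{ci}/W)^{1/2}$. Write $y=\theta\hat f+q$ with $q$ orthogonal to $\hat f$. By (17) and (19), $\Delta\le\theta\le\sqrt{2I}$, so $\|q\|^2\le2\varepsilon I$. By (20), $\|\hat f^\circ\|^2\le C\varepsilon$. Hence $\|y^\circ\|^2\le C\varepsilon I$, and the columnwise bound on $y$ gives

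$$
2I^\circ\le\|y^\circ\|^2+(2I-\|y\|^2)\le C\varepsilon I.
$$

Since $\bar s_1\le CG\le C\sqrt\varepsilon$, we also have

$$
|m_1^+-m_1^-|\le\frac\theta{\sqrt W}\,|\bar s_1w_1-\beta\bar m_1u_1|+C\|q\|\le C\sqrt{\varepsilon I}.
$$

This proves (c).

Finally, $I\le\Delta^2\le G^2$, so $\|(s^+-s^-)^\circ\|^2\le C\|y^\circ\|^2\le C\varepsilon G^2$. Together with (20), this proves (b). $\square$

### B Proof of Lemma 2

Index the entries of a table by $j$. Write $i(j)$ for the cell of $j$, and write $j\sim j'$ if $i(j)=i(j')$. Let $p_a$ be the mean of $e_a$ under the original law, so that $\mu=\sum_ap_a$. Since $p_a$ is constant within each sample,

$$
\sum_a\|p_a\|^2\le\sum_a\|p_a\|\le2\|\mu\|. \tag{21}
$$

In the rest of this proof, probabilities and expectations are conditional on $\mathcal A$. Define

$$
\pi_a=E(e_a\mid e_1,\dots,e_{a-1}),\qquad\mu'=\sum_a\pi_a,\qquad M_a=\sum_{b\le a}(e_b-\pi_b),\qquad\varrho_0=\|\mu\|+\ell+1.
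$$

The table $\mu'$ has the same row sums as $\mu$, and $M_a$ is a martingale.

*Entropy bounds.* Let $j_a$ be the entry marked by $e_a$. Then $\prod_a\pi_{aj_a}/p_{aj_a}=e^\ell$ almost surely. Taking logarithms and expectations gives $E\sum_aI(\pi_a\|p_a)=\ell$. By the log-sum inequality,

$$
EI(\mu'\|\mu)\le\ell. \tag{22}
$$

Put

$$
H_a=\|\sqrt{\pi_a}-\sqrt{p_a}\|^2,\qquad J_j=\sum_a(\sqrt{\pi_{aj}}-\sqrt{p_{aj}})^2,\qquad J=\sum_jJ_j=\sum_aH_a.
$$

Given the past, $(p_{aj_a}/\pi_{aj_a})^{1/2}$ has mean $1-H_a/2\le e^{-H_a/2}$. Therefore $Ee^{(J-\ell)/2}\le1$, and

$$
EJ^q\le C(\ell+1)^q,\qquad q=1,2,3. \tag{23}
$$

Let $\nu_j=\mu_j+J_j$. The triangle and Cauchy–Schwarz inequalities, applied to sums over $a$, give

$$
\mu_j'\le2\nu_j,\qquad\sum_a|\pi_{aj}-p_{aj}|\le3\sqrt{J_j\nu_j},\qquad\max_j\nu_j\le\|\mu\|+J. \tag{24}
$$

*A maximal inequality.* Let $M_j^*=\max_a|M_{aj}|$, $M^*=\max_jM_j^*$ and $\Theta=\sum_{j\sim j'}\nu_j(M_{j'}^*)^2$. We show that

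$$
E\Theta\le C\varrho_0^2. \tag{25}
$$

Doob's inequality gives $E(M_j^*)^2\le4E\mu_j'\le8(\mu_j+EJ_j)$. Splitting $\nu_j$ into its two parts and using (23), we obtain

$$
E\Theta\le C\varrho_0^2+2E\{J(M^*)^2\}\le C\varrho_0^2+C\varrho_0\{E(M^*)^4\}^{1/2}.
$$

Let $\psi(y)=(|y|-1)_+^4$. Then $\psi''(y+t)\le12y^2$ for $|t|\le1$. Apply Doob's $L^4$ inequality to the submartingale $(|M_{aj}|-1)_+$, and then Taylor's formula to each increment of $\psi(M_{aj})$. This gives

$$
E\psi(M_j^*)\le CE\sum_a\pi_{aj}M_{a-1,j}^2\le CE\{\nu_j(M_j^*)^2\}.
$$

Hence $E(M^*)^4\le8+8\sum_jE\psi(M_j^*)\le C(1+E\Theta)$. We have shown that $E\Theta\le C\varrho_0^2+C\varrho_0\sqrt{1+E\Theta}$. Since $E\Theta$ is finite, (25) follows.

*The quadratic statistics.* Let $L$ be either of the linear maps $s$ and $m$, and put $[y,y']=\langle Ly,Ly'\rangle$. Then $Q=\sum_{a\ne b}[e_a,e_b]$ is $U$ or $V$. Define the predictable tables

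$$
\Gamma_a=\sum_{b<a}e_b+\sum_{b>a}p_b=\mu-p_a+M_{a-1}+\sum_{b<a}(\pi_b-p_b).
$$

Expand $Q$ and $\|L\mu'\|^2$ over pairs $b<a$, and use $\sum_a[p_a,M_{a-1}]=\sum_a[e_a-\pi_a,\sum_{b>a}p_b]$. The result is

$$
Q-\|L\mu'\|^2=2\sum_a[e_a-\pi_a,\Gamma_a]+2\sum_a[\pi_a-p_a,M_{a-1}]-\sum_a[\pi_a,\pi_a].
$$

The first sum is a martingale. By (21) and (23)–(25), its second moment is at most

$$
\begin{aligned}
E\sum_{a,j}\pi_{aj}(L\Gamma_a)_{i(j)}^2&\le CE\big\{(\|\mu\|+J)\|L\mu\|^2+\|\mu\|+\Theta+(\|\mu\|+J)^2J\big\}\\
&\le C\big\{\varrho_0\|L\mu\|^2+\varrho_0^2(\ell+1)\big\}.
\end{aligned}
$$

By (24), the second sum is bounded in absolute value by

$$
3\sum_{j\sim j'}\sqrt{J_j\nu_j}\,M_{j'}^*\le C\sqrt{J\Theta},
$$

which has mean at most $C\varrho_0\sqrt{\ell+1}$. Since $\|\pi_a\|^2\le2\|p_a\|^2+8H_a$, the third sum is at most $4\|\mu\|+8J$. Altogether,

$$
E\big|Q-\|L\mu'\|^2\big|\le C\big(\sqrt{\varrho_0}\,\|L\mu\|+\varrho_0\sqrt{\ell+1}\big). \tag{26}
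$$

*Choice of the outcome.* By (22) and Markov's inequality, $I(\mu'\|\mu)\le(1+\eta)\ell$ with probability at least $\eta/2$. For each of the two maps $L$, the error in (26) exceeds $5/\eta$ times the right side with probability at most $\eta/5$. Some outcome therefore satisfies all three bounds.

At this outcome, $\|\sqrt{\mu'}-\sqrt\mu\|^2\le2\ell$ by (4). Hence $\|\mu\|\le2\|\mu'\|+4\ell$, so that $\varrho_0\le5\varrho$, and $\|L\mu-L\mu'\|\le C\sqrt{\varrho\ell}$. These estimates give the stated bound for $U$. They also give the bound for $V$, because $\|m(\mu')\|\le\sqrt2\,\varrho$. $\square$

### C Proof of Lemma 3

Use the notation $L$, $Q$, $[\cdot,\cdot]$ and $p_a$ of Appendix B, now without conditioning, and put $\bar e_a=e_a-p_a$. Then

$$
Q=[\lambda,\lambda]+2[\lambda,N-\lambda]+\sum_{a\ne b}[\bar e_a,\bar e_b]-2\sum_a[\bar e_a,p_a]-\sum_a[p_a,p_a].
$$

The third term has second moment at most $2\sum_{a\ne b}E[e_a,e_b]^2\le2R^2$. By (21), the last two terms have mean absolute value $O(R)$. The variance of $[\lambda,N-\lambda]$ is at most $R\|L\lambda\|^2$. Since $\|s\|^2=g^2R$ and $R\ge g^2$, we obtain

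$$
\frac U{\|s\|^2}=1+\frac{2\langle s,s(N-\lambda)\rangle}{\|s\|^2}+O_P(g^{-2}),\qquad \frac V{R^2}=1+\frac{2\langle m,m(N-\lambda)\rangle}{R^2}+O_P(g^{-2}),
$$

where both linear terms are $O_P(1/g)$. Taylor's formula gives

$$
\hat g-g=\sum_a\langle\nabla g,\bar e_a\rangle+O_P(1/g).
$$

The summands are independent and centered. By (15) they are bounded by $3/\sqrt R\le3/g$. Their total variance is at most $F(\lambda)$, and $F(\lambda)\le1$ by (16) and Lemma 1. Choose a subsequence along which the variance converges to some $v\in[0,1]$. The conclusion follows from the Lindeberg central limit theorem if $v>0$, and from Chebyshev's inequality if $v=0$. $\square$

## References

Blanchard, G. and Fermanian, J.-B. (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.

Cai, T. T., Ke, Z. T. and Turner, P. (2023). Testing high-dimensional multinomials with applications to text analysis. arXiv:2301.01381.

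Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *Proceedings of SODA 2014*. arXiv:1308.3946.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability* 12, 768–793.

Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geometric and Functional Analysis* 28, 1548–1596.

Ge, L., Sang, H. and Shao, Q.-M. (2025). Self-normalized moderate deviations for degenerate U-statistics. arXiv:2501.03915.

Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Kemperman, J. H. B. (1969). On the optimum rate of transmitting information. *Annals of Mathematical Statistics* 40, 2156–2177.

Kim, I., Balakrishnan, S. and Wasserman, L. (2022). Minimax optimality of permutation tests. *Annals of Statistics* 50, 225–251.

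Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory* 32, 445–446.

Munk, A., Paige, R., Pang, J., Patrangenaru, V. and Ruymgaart, F. (2008). The one- and multi-sample problem for functional data with application to projective shape analysis. *Journal of Multivariate Analysis* 99, 815–833.

Pinelis, I. (1994). Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Annals of Statistics* 22, 357–368.

Plunkett, A. and Park, J. (2017). Two-sample test for sparse high dimensional multinomial distributions. arXiv:1711.05524.
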